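\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{From distributed to localized controls in time domain decomposition: a doubling criterion and a sharp Dini test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the non-overlapping alternating Schwarz algorithm on two time intervals, without discretization, for the null controllability of the heat equation and for its terminal penalization. The control acts on a measurable subset $\omega$ of a bounded Lipschitz domain. We prove that some fixed ratio between the interface and the horizon $T$ gives convergence for all horizons and penalties if and only if $\phi^2\one_\omega\,dx$ is a doubling measure, where $\phi$ is the first Dirichlet eigenfunction. We then determine how closely the threshold of Cocquet and Lu for the interface can be approached when the complement of $\omega$ has positive measure. A relative loss $\eta(T)\in(0,1)$, with $\eta$ nondecreasing and $\eta(T)/\sqrt T$ nonincreasing, is achievable if and only if $\int_0^1\eta(T)\,dT/T=\infty$. In that case it is achieved by sets of arbitrarily small measure.
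\end{abstract}

\section{Introduction}\label{sec:1}

Controllability theory and time domain decomposition have treated the control region in different ways. Since the 1990s, one knows that the heat equation in a smooth domain can be driven to zero from any nonempty open subset~\cite{FI,LR}. Any set of positive measure is enough, even in Lipschitz domains that are locally star-shaped~\cite{AEWZ}, and the geometry of the set is reflected in the cost of fast controls~\cite{BHT,Miller,NTTV}. Schwarz algorithms in time, for their part, have been analyzed by energy estimates in the case of Robin transmission conditions~\cite{Kwok}, and by diagonalization in~\cite{CL,GK,GL,LV}. The latter approach gives explicit contraction factors, but for controls that act everywhere.

We ask here which control regions are compatible with the conclusions of this explicit theory. Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected open set with Lipschitz boundary, let $\omega\subset\Omega$ be measurable with $|\omega|>0$, and put $Q:=(0,T)\times\Omega$. The state solves
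\begin{equation}\label{eq:heat}
\partial_ty-\Delta y=\one_\omega u\ \text{ in }Q,\qquad y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0\in L^2(\Omega).
\end{equation}
Given $\nu,\gamma>0$, the penalized problem and the controllability problem are
\begin{align}
&\min_u\ \frac\gamma2\norm{y(T)}_{L^2(\Omega)}^2+\frac\nu2\norm u_{L^2(Q)}^2\quad\text{s.t. \eqref{eq:heat}},\tag{P1}\label{eq:P1}\\
&\min_u\ \frac\nu2\norm u_{L^2(Q)}^2\quad\text{s.t. \eqref{eq:heat} and }y(T)=0.\tag{P2}\label{eq:P2}
\end{align}
There is no distributed tracking term, which is the case $\alpha=0$ of~\cite{CL}. A constant diffusion coefficient $\kappa$ can be absorbed by rescaling time, so that uniformity in $T$ also means uniformity in $\kappa$.

For $\omega=\Omega$, Cocquet and Lu~\cite{CL} split $(0,T)$ at an interface $\Gamma$ and show that the contraction factor of the alternating Schwarz algorithm for~\eqref{eq:P1} tends to the one for~\eqref{eq:P2} as $\gamma\to\infty$. Their Theorem~3, written with the first Dirichlet eigenvalue $d_1$ of $-\Delta$ in place of its discrete version, gives convergence when
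\begin{equation}\label{eq:threshold}
\Gamma<\Gamma_\Omega(T):=\frac1{2d_1}\ln\frac{1+e^{2d_1T}}2 .
\end{equation}
As $\Gamma_\Omega(T)>T/2$, cutting at the midpoint works for every horizon.

After computing the contraction factor for a general $\omega$ in Section~\ref{sec:2}, we determine how far this result extends. In Section~\ref{sec:3}, we show that some rule $\Gamma=\theta T$ works for all $T$ and $\gamma$ if and only if $\phi^2\one_\omega\,dx$ is doubling, where $\phi$ is the positive normalized eigenfunction for $d_1$. In Section~\ref{sec:4}, we show that no set $\omega$ improves on~\eqref{eq:threshold}, and we find the unavoidable loss. Let $\eta:(0,\infty)\to(0,1)$ be nondecreasing, with $\eta(T)/\sqrt T$ nonincreasing. There is a set with $|\Omega\setminus\omega|>0$ for which the algorithm converges for all $T$, $\gamma$ and $\Gamma\le(1-\eta(T))\Gamma_\Omega(T)$ if and only if
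\begin{equation}\label{eq:dini}
\int_0^1\eta(T)\,\frac{dT}T=\infty ,
\end{equation}
and then $|\omega|$ can be taken arbitrarily small. Section~\ref{sec:5} contains examples. To our knowledge, neither characterization was known. The tools borrowed from harmonic analysis are credited where they are used.

\section{Time domain decomposition}\label{sec:2}

We set $\varepsilon:=\nu/\gamma$ and treat~\eqref{eq:P2} as the case $\gamma=\infty$, $\varepsilon=0$. The optimal control is $u=\nu^{-1}\one_\omega\lambda$, where
\[
\partial_ty-\Delta y=\nu^{-1}\one_\omega\lambda,\qquad\partial_t\lambda+\Delta\lambda=0,\qquad y(0)=y_0,\qquad\nu y(T)+\varepsilon\lambda(T)=0 .
\]
Homogeneous Dirichlet conditions are understood throughout. Let $\Gamma\in(0,T)$, $\tau:=T-\Gamma$, $Q_1:=(0,\Gamma)\times\Omega$ and $Q_2:=(\Gamma,T)\times\Omega$. Starting from $\lambda_2^0(\Gamma)\in L^2(\Omega)$, the algorithm called AS1 in~\cite{CL} computes for $\ell=1,2,\dots$
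\begin{equation}\label{eq:AS1}\tag{AS1}
\begin{aligned}
\partial_ty_1^\ell-\Delta y_1^\ell&=\nu^{-1}\one_\omega\lambda_1^\ell\ \text{ in }Q_1,\\
\partial_t\lambda_1^\ell+\Delta\lambda_1^\ell&=0\ \text{ in }Q_1,\\
y_1^\ell(0)&=y_0,\\
\lambda_1^\ell(\Gamma)&=\lambda_2^{\ell-1}(\Gamma),
\end{aligned}
\qquad
\begin{aligned}
\partial_ty_2^\ell-\Delta y_2^\ell&=\nu^{-1}\one_\omega\lambda_2^\ell\ \text{ in }Q_2,\\
\partial_t\lambda_2^\ell+\Delta\lambda_2^\ell&=0\ \text{ in }Q_2,\\
y_2^\ell(\Gamma)&=y_1^\ell(\Gamma),\\
\nu y_2^\ell(T)+\varepsilon\lambda_2^\ell(T)&=0.
\end{aligned}
\end{equation}
We say that it converges if $e^\ell:=\lambda_2^\ell(\Gamma)-\lambda(\Gamma)\to0$ in $L^2(\Omega)$ for every initial guess.

Since $\one_\omega$ does not commute with $\Delta$ in general, we use Gramians instead of eigenfunctions. Let $S(t)$ be the Dirichlet heat semigroup, and for $p\in L^2(\Omega)$ put
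\[
G_t:=\int_0^tS(s)\one_\omega S(s)\,ds,\qquad f_p(t):=\norm{S(t)p}_{L^2(\omega)}^2,\qquad F_p(t):=\int_0^tf_p(s)\,ds=\langle G_tp,p\rangle .
\]
For $p\ne0$ and $t>0$ we have $F_p(t)>0$, because $S(s)p$ is a nonzero real analytic function in $\Omega$. Whenever we use $\gamma=\infty$, the problem in $Q_2$ must be solvable for all data. By duality, this is the observability inequality
\begin{equation}\label{eq:obs}
\norm{S(\tau)p}_{L^2(\Omega)}^2\le C_\tau F_p(\tau)\qquad\text{for all }p\in L^2(\Omega).
\end{equation}
The value $\lambda_2^\ell(T)$ is then understood in the completed space of the Hilbert uniqueness method~\cite{Lions}.

\begin{lemma}\label{lem:factor}
Let $\gamma<\infty$, or let $\gamma=\infty$ and assume~\eqref{eq:obs}. The map $e^{\ell-1}\mapsto e^\ell$ is compact, its spectral radius is
\begin{equation}\label{eq:rhogamma}
\rho^\gamma_\omega(\Gamma,T)=\sup_{p\ne0}\frac{F_p(T)-F_p(\tau)}{F_p(\tau)+\varepsilon\norm p^2_{L^2(\Omega)}},
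\end{equation}
and $-\rho_\omega^\gamma$ is one of its eigenvalues. In particular, \eqref{eq:AS1} converges if and only if $\rho_\omega^\gamma<1$.
\end{lemma}

\begin{proof}
Let $H_\varepsilon$ be the completion of $L^2(\Omega)$ for the inner product $\langle(G_\tau+\varepsilon)p,q\rangle$. Then $S(\tau)$ extends to a bounded operator $\Lambda:H_\varepsilon\to L^2(\Omega)$. With $p=\lambda_2^\ell(T)$, Duhamel's formula turns the final condition into
\[
\langle p,q\rangle_{H_\varepsilon}=-\nu\langle y_2^\ell(\Gamma),\Lambda q\rangle\qquad\text{for all }q\in H_\varepsilon .
\]
Hence $\lambda_2^\ell(\Gamma)=\Lambda p=-\nu\Lambda\Lambda^*y_2^\ell(\Gamma)$. In $Q_1$ we find $y_1^\ell(\Gamma)=S(\Gamma)y_0+\nu^{-1}G_\Gamma\lambda_2^{\ell-1}(\Gamma)$, and therefore $e^\ell=-\Lambda\Lambda^*G_\Gamma e^{\ell-1}$.

The operator $G_\Gamma$ is compact, since $0\le G_\Gamma\le(-2\Delta)^{-1}$. The nonzero eigenvalues of $\Lambda\Lambda^*G_\Gamma$ are those of the compact nonnegative self-adjoint operator $\Lambda^*G_\Gamma\Lambda$ on $H_\varepsilon$. Its quadratic form at $p\in L^2(\Omega)$ equals $F_p(T)-F_p(\tau)$, so its largest eigenvalue is~\eqref{eq:rhogamma}.
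\end{proof}

As $\gamma\to\infty$, the factor~\eqref{eq:rhogamma} increases to
\begin{equation}\label{eq:rho}
\rho_\omega(\Gamma,T):=\sup_{p\neq0}\frac{F_p(T)}{F_p(T-\Gamma)}-1\in(0,\infty].
\end{equation}
Under~\eqref{eq:obs} this is the factor for~\eqref{eq:P2}, so the commuting diagram of~\cite{CL} remains valid. If $\rho_\omega<1$, the algorithm converges for all $\gamma$ covered by Lemma~\ref{lem:factor}. If $\rho_\omega>1$, it diverges for all large $\gamma$ and suitable initial guesses. We therefore state our results in terms of $\rho_\omega$.

When $\omega=\Omega$, the function $e^{2d_1t}f_p(t)$ is nonincreasing, so the supremum in~\eqref{eq:rho} is attained at $p=\phi$. The quotient at $p=\phi$ does not depend on $\omega$, whence
\begin{equation}\label{eq:full}
\rho_\omega(\Gamma,T)\ge\rho_\Omega(\Gamma,T)=\frac{1-e^{-2d_1\Gamma}}{e^{2d_1\tau}-1}=\frac{e^{2d_1\Gamma}-1}{e^{2d_1T}-e^{2d_1\Gamma}} .
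\end{equation}
The right-hand side is the factor of~\cite{CL}. It equals one at $\Gamma=\Gamma_\Omega(T)$, so $\rho_\omega<1$ is impossible outside the range~\eqref{eq:threshold}.

\section{Relation between convergence and the doubling property}\label{sec:3}

By duality, $1+\rho_\omega$ compares the costs of reaching the same state from rest in times $\tau$ and $T$. For systems that are null controllable in every time, the reachable space does not depend on the time~\cite{Seidman}, and this number is finite. What we need is a bound that is uniform in $T$.

For $x\in\Omega$, let $B(x,r):=\{x'\in\Omega:|x-x'|<r\}$. A finite nonzero measure $\mu$ on $\Omega$ is \emph{doubling} if
\begin{equation}\label{eq:doubling}
\mu(B(x,2r))\le C_\mu\,\mu(B(x,r))\qquad\text{for all }x\in\Omega,\ r>0 .
\end{equation}
With $N:=\log_2C_\mu$, this implies $\mu(B(x,R))\le C_\mu(R/r)^N\mu(B(x,r))$ for $r\le R$. From now on,
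\[
dm:=\phi^2\,dx,\qquad d\mu:=\phi^2\one_\omega\,dx .
\]
To each $p\in L^2(\Omega)$ we associate $v(t):=e^{d_1t}S(t)p/\phi$, so that
\begin{equation}\label{eq:doob}
f_p(t)=e^{-2d_1t}\int_\Omega v(t)^2\,d\mu,\qquad v(t,x)=\int_\Omega k_t(x,x')\frac{p(x')}{\phi(x')}\,dm(x').
\end{equation}
Here $k_t(x,x')$ is the Dirichlet heat kernel multiplied by $e^{d_1t}/(\phi(x)\phi(x'))$, and $\int k_t(x,\cdot)\,dm=1$.

A bounded Lipschitz domain is inner uniform, and its inner distance is comparable to the Euclidean one. The work of Lierl and Saloff-Coste~\cite[Theorem 1.2 and Sections 6--7]{LSC} therefore gives the first two of the following facts, together with a parabolic Harnack inequality for $v$ up to the boundary. The third is the standard consequence of that inequality; see also~\cite{BGK}. The constants $c,C,\beta>0$ depend only on $\Omega$.
\begin{itemize}
\item[(H1)] The measure $m$ is doubling.
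\item[(H2)] For all $t>0$ and $x,x'\in\Omega$,
\[
\frac{c\,e^{-C|x-x'|^2/t}}{m(B(x,\sqrt t))}\le k_t(x,x')\le\frac{C\,e^{-c|x-x'|^2/t}}{m(B(x,\sqrt t))}.
\]
\item[(H3)] Let $\mathcal C_r(t,x):=(t-r^2,t]\times B(x,r)$ with $r^2<t$, and let $0<\sigma\le1$. Then
\[
|v-v(t,x)|\le C\sigma^\beta\sup_{\mathcal C_r(t,x)}|v|\qquad\text{on }\mathcal C_{\sigma r}(t,x).
\]
\end{itemize}
Summing (H2) over dyadic annuli and using (H1) gives, with other constants,
\begin{equation}\label{eq:tail}
\int_{\Omega\setminus B(x,r)}k_t(x,x')\,dm(x')\le Ce^{-cr^2/t}.
\end{equation}

We first show that $v$ satisfies a mean value inequality with respect to $\mu$, although $\mu$ plays no role in its equation. The argument is the classical point selection behind the Hardy--Littlewood and Fefferman--Stein inequality for harmonic functions~\cite{FS}. Doubling weights play a similar role in polynomial inequalities~\cite{MT}.

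\begin{lemma}\label{lem:mvi}
If $\mu$ is doubling, there is $C_0$, depending only on $\Omega$ and $C_\mu$, such that for all $p\in L^2(\Omega)$, $t>0$ and $x\in\Omega$,
\begin{equation}\label{eq:mvi}
v(t,x)^2\le\frac{C_0}{t\,\mu(B(x,\sqrt t))}\int_0^t\int_{B(x,\sqrt t)}v^2\,d\mu\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Put $R:=\sqrt t/2$, $q:=N+2$ and
\[
\Theta:=\sup_{0<r<R}\ (R-r)^q\sup_{\mathcal C_r(t,x)}v^2 .
\]
This number is finite by (H1) and (H2), and $\Theta\ge R^qv(t,x)^2$. We may assume $\Theta>0$. Choose $r$ and $(t',x')\in\mathcal C_r(t,x)$ with $(R-r)^qv(t',x')^2\ge\Theta/2$, and let $h:=(R-r)/2$. The cylinder $\mathcal C_h(t',x')$ lies in $\mathcal C_{r+h}(t,x)$, so on it we have
\[
v^2\le\Theta h^{-q}\le2^{q+1}v(t',x')^2 .
\]
By (H3), there is $\sigma\in(0,1]$, depending only on $\Omega$ and $q$, such that $|v|\ge|v(t',x')|/2$ on $\mathcal C_{\sigma h}(t',x')$. Since $B(x,\sqrt t)\subset B(x',3R)$, the double integral in~\eqref{eq:mvi} is at least
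\[
\frac{v(t',x')^2}4(\sigma h)^2\mu(B(x',\sigma h))\ge\frac{v(t',x')^2(\sigma h)^q}{4C_\mu(3R)^N}\,\mu(B(x,\sqrt t)).
\]
It remains to use $v(t',x')^2h^q\ge2^{-q-1}\Theta\ge2^{-q-1}R^{N+2}v(t,x)^2$ and $R^2=t/4$.
\end{proof}

We can now characterize the control regions that admit a fixed rule for the interface.

\begin{theorem}\label{thm:doubling}
The following statements are equivalent.
\begin{itemize}
\item[(i)] There is $\theta\in(0,1)$ such that $\rho_\omega(\theta T,T)<1$ for all $T>0$.
\item[(ii)] There is $\theta\in(0,1)$ such that $\sup_{T>0}\rho_\omega(\theta T,T)<\infty$.
\item[(iii)] The measure $\phi^2\one_\omega\,dx$ is doubling on $\Omega$.
\end{itemize}
If they hold, then~\eqref{eq:obs} holds for every $\tau>0$, and there is $K>0$ such that
\begin{equation}\label{eq:power}
\rho_\omega(\theta T,T)\le(1-\theta)^{-K}-1\qquad\text{for all }\theta\in(0,1),\ T>0 .
\end{equation}
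\end{theorem}

\begin{proof}
Assume (iii). If $|x-x'|<\sqrt t$, then $\mu(B(x',\sqrt t))\le C_\mu\mu(B(x,\sqrt t))$. Integrating~\eqref{eq:mvi} with respect to $d\mu(x)$ and exchanging the integrals thus gives
\[
t\int_\Omega v(t)^2\,d\mu\le K\int_0^t\int_\Omega v^2\,d\mu\,ds,\qquad K:=C_0C_\mu .
\]
By~\eqref{eq:doob} and $e^{-2d_1t}\le e^{-2d_1s}$, we obtain $tF_p'(t)\le KF_p(t)$. Hence $t^{-K}F_p(t)$ is nonincreasing, which proves~\eqref{eq:power}, and (i) follows for small $\theta$. Moreover, $\inf_x\mu(B(x,\sqrt\tau))>0$ by doubling, so integrating~\eqref{eq:mvi} at $t=\tau$ with respect to $dm(x)$ gives~\eqref{eq:obs}.

Clearly (i) implies (ii). Assume (ii), so that $F_p(T)\le AF_p((1-\theta)T)$ for some $A>1$ and all $p$ and $T$. Iterating this inequality yields
\begin{equation}\label{eq:iterate}
F_p(T)\le A\delta^{-b}F_p(\delta T)\qquad\text{for }0<\delta<1,\qquad b:=\frac{\ln A}{|\ln(1-\theta)|}.
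\end{equation}
Fix $x\in\Omega$ and $0<r\le L:=\operatorname{diam}\Omega$, and write $B_s:=B(x,s)$. We take $p=\phi\one_{B_{r/2}}$, so that $0\le v\le1$.

For $x'\in B_{2r}$ and $r^2/2\le t\le r^2$, we have $B(x',\sqrt t)\subset B_{3r}$. By (H1) and (H2), $v(t,x')$ is then bounded below by a positive constant depending only on $\Omega$. Consequently,
\[
F_p(r^2)\ge c\,e^{-2d_1L^2}r^2\mu(B_{2r}).
\]
For $j\ge0$, a point $x'\notin B_{2^jr}$ is at distance at least $2^{j-1}r$ from $B_{r/2}$. Thus~\eqref{eq:tail} gives $v(t,x')^2\le v(t,x')\le Ce^{-c_14^j/\delta}$ for $t\le\delta r^2$, with $c_1>0$ depending only on $\Omega$. Inserting both bounds into~\eqref{eq:iterate} with $T=r^2$, we find
\begin{equation}\label{eq:annuli}
\mu(B_{2r})\le C_1\delta^{-b}\Big(\mu(B_r)+\sum_{j\ge0}e^{-c_14^j/\delta}\mu(B_{2^{j+1}r})\Big),
\end{equation}
where $C_1\ge1$ does not depend on $x$, $r$ or $\delta$.

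Fix $\delta$ so small that $C_\mu:=2C_1\delta^{-b}$ satisfies $C_\mu e^{-c_1/\delta}\le1/2$. We prove~\eqref{eq:doubling} with this constant for all $r>2^{-k}L$, by induction on $k$. For $k=0$ both balls equal $\Omega$. Assume the claim for $k$, and let $2^{-k-1}L<r\le2^{-k}L$. Then $\mu(B_{2^{j+1}r})\le C_\mu^j\mu(B_{2r})$ for all $j\ge0$. As $4^j\ge j+1$, inequality~\eqref{eq:annuli} gives
\[
\mu(B_{2r})\le\frac{C_\mu}2\mu(B_r)+\frac12\mu(B_{2r})\sum_{j\ge0}\big(C_\mu e^{-c_1/\delta}\big)^{j+1}\le\frac{C_\mu}2\mu(B_r)+\frac12\mu(B_{2r}).
\]
This completes the induction and proves (iii).
\end{proof}

Statement (ii) shows that relaxation does not enlarge the class of admissible regions. Indeed, if the interface update is relaxed with a parameter $\vartheta$, then by Lemma~\ref{lem:factor} the spectrum of the error operator contains $1-\vartheta$ and $1-\vartheta(1+\rho_\omega^\gamma)$. Its spectral radius is thus at least $\rho_\omega^\gamma/(2+\rho_\omega^\gamma)$. When $\mu$ is not doubling and $\Gamma/T$ is fixed, the supremum of this bound over $T$ and $\gamma$ is one. This holds even if $\vartheta$ is tuned to each $T$ and $\gamma$.

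\section{Optimal loss in the position of the interface}\label{sec:4}

The ratio $\theta$ given by Theorem~\ref{thm:doubling} may be small. We now ask how close to~\eqref{eq:threshold} the interface can be placed. An adjoint state that initially vanishes on $\omega$ gives the following obstruction.

\begin{theorem}\label{thm:lower}
Assume $|\Omega\setminus\omega|>0$. Let $\eta:(0,T_0]\to[0,1)$ be nondecreasing, and suppose that
\[
\rho_\omega\big((1-\eta(T))\,T/2,\ T\big)\le1\qquad\text{for all }T\in(0,T_0].
\]
Then $\int_0^{T_0}\eta(T)\,dT/T=\infty$.
\end{theorem}

\begin{proof}
Take $p=\one_{\Omega\setminus\omega}$. Then $F_p(t)/t\to f_p(0)=0$ as $t\to0$. Define $T_{k+1}:=(1+\eta(T_k))T_k/2$, so that $T_{k+1}\le qT_k$ with $q:=(1+\eta(T_0))/2<1$. The hypothesis and~\eqref{eq:rho} give $F_p(T_k)\le2F_p(T_{k+1})$, and therefore
\[
0<\frac{F_p(T_0)}{T_0}\le\frac{F_p(T_k)}{T_k}\prod_{j<k}\big(1+\eta(T_j)\big).
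\]
Letting $k\to\infty$ shows that $\sum_j\eta(T_j)=\infty$. We conclude with $\int_{T_{j+1}}^{T_j}\eta(T)\,dT/T\ge\eta(T_{j+1})\ln(1/q)$.
\end{proof}

To show that this obstruction is the only one, we need a set whose local density changes very slowly, both in space and from one scale to the next. Martingale constructions of such sets go back to Kahane~\cite{Kahane}; see also~\cite{NS}. The divergence condition in the next lemma is the one that governs the existence of singular symmetric measures~\cite{AAN,Carleson}. We give a self-contained variant of these constructions, with the estimates needed for an energy argument.

\begin{lemma}\label{lem:set}
Let $\delta:(0,\infty)\to(0,1]$ be nondecreasing, with $\delta(16s)\le2\delta(s)$ and $\int_0^1\delta(s)^2\,ds/s=\infty$. Let $b\in(0,1)$. There is a $1$-periodic measurable set $E\subset\mathbb R$, with $|E\cap(0,1)|=b$, which meets every interval in positive measure and has the following property. There are functions $a,X,Y$ of $(s,x)\in(0,\infty)\times\mathbb R$, $1$-periodic and Lipschitz in $x$, such that $a$ is locally Lipschitz in $(s,x)$, $0<a\le1$, and
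\begin{equation}\label{eq:aXY}
\one_E-a=\partial_xX,\qquad s\,\partial_sa=\partial_xY,\qquad|\partial_xa|\le\frac{\delta(s)}{\sqrt s}\,a,\qquad|X|,\,|Y|\le\delta(s)\sqrt s\,a,
\end{equation}
for all $s\notin\{16^{-k}:k\ge0\}$ and almost all $x$.
\end{lemma}

\begin{proof}
Put $r_k:=4^{-k}$ and $\delta_k:=\delta(r_k^2)/32$. Then $\delta_{k+1}\le\delta_k\le2\delta_{k+1}$, $\delta_k\le1/32$ and $\sum_k\delta_k^2=\infty$. We call $[jr_k,(j+1)r_k]$, $j\in\mathbb Z$, the intervals of generation $k$. Let $\psi$ be the piecewise affine function on $[0,1]$ with values $0,-\frac12,1,-\frac12,0$ at the points $0,\frac14,\frac12,\frac34,1$. It satisfies $|\psi|\le1$ and $|\psi'|\le6$. It has mean zero and is symmetric about $\frac12$, so it is orthogonal to affine functions.

\emph{Construction.} Let $w_0:=b$. Given $w_k$, let $q_k:=\min(w_k,1-w_k)$, and on each interval $I=[jr_k,(j+1)r_k]$ define
\[
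h_k(x):=\delta_k\,\big(\min_Iq_k\big)\,\psi(x/r_k-j),\qquad w_{k+1}:=w_k+h_k .
\]
Then $|h_k|\le\delta_kq_k$, $|h_k'|\le6\delta_kq_k/r_k$ and $q_{k+1}\ge(1-\delta_k)q_k$. By induction, $w_k$ is continuous, $1$-periodic, affine on the intervals of generation $k$, and takes values in $(0,1)$. Moreover,
\begin{equation}\label{eq:slope}
|w_k'|\le8\delta_kq_k/r_k .
\end{equation}
This is clear for $k=0$, and it passes from $k$ to $k+1$ because
\[
|w_{k+1}'|\le\frac{14\,\delta_kq_k}{r_k}\le\frac7{1-\delta_k}\,\frac{\delta_{k+1}q_{k+1}}{r_{k+1}} .
\]
In particular $|(\ln q_k)'|\le1/(4r_k)$, so $\min_Iq_k\ge q_k/2$ on each interval $I$ of generation $k$.

\emph{The limit is an indicator function.} In $L^2(0,1)$, the function $h_k$ is orthogonal to $w_0,h_0,\dots,h_{k-1}$, which are affine on the intervals of generation $k$. Since $0<w_k<1$, the sequence $w_k$ converges in $L^2(0,1)$ to some $w$ with values in $[0,1]$, and
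\[
1\ge\sum_k\norm{h_k}_{L^2(0,1)}^2\ge\frac14\norm\psi_{L^2(0,1)}^2\sum_k\delta_k^2\norm{q_k}_{L^2(0,1)}^2 .
\]
As $q_k\to\min(w,1-w)$ in $L^2(0,1)$ and $\sum_k\delta_k^2=\infty$, this limit vanishes. Hence $w=\one_E$ for a periodic set $E$. For $I$ of generation $k$ we have $|E\cap I|=\int_Iw_k>0$, and in particular $|E\cap(0,1)|=b$.

\emph{The functions $a,X,Y$.} The primitive $H_k(x):=\int_0^xh_k$ vanishes at the multiples of $r_k$, so $|H_k|\le\delta_kr_kw_k$. Since $w_j\le(33/32)^{j-k}w_k$ for $j\ge k$, we get
\begin{equation}\label{eq:H}
\sum_{j\ge k}|H_j|\le2\delta_kr_kw_k .
\end{equation}
For $r_{k+1}^2<s\le r_k^2$, let $\vartheta:=\frac{16}{15}(1-s/r_k^2)\in[0,1)$ and
\[
a:=w_k+\vartheta h_k,\qquad X:=(1-\vartheta)H_k+\sum_{j>k}H_j,\qquad Y:=-\frac{16\,s}{15\,r_k^2}H_k .
\]
The two identities in~\eqref{eq:aXY} hold by construction, and the first shows that $X$ is Lipschitz in $x$. By~\eqref{eq:slope} and~\eqref{eq:H}, we have $|\partial_xa|\le14\delta_kw_k/r_k$ and $|X|,|Y|\le2\delta_kr_kw_k$. The inequalities in~\eqref{eq:aXY} then follow from
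\[
w_k\le\tfrac87a,\qquad\delta_k\le2\delta_{k+1}\le\delta(s)/16,\qquad\sqrt s\le r_k\le4\sqrt s .
\]
For $s>1$ we take $a:=b$, $X:=\sum_{j\ge0}H_j$ and $Y:=0$, and use~\eqref{eq:H} with $k=0$.
\end{proof}

The function $a(s,\cdot)$ is the density of $E$ seen at the scale $\sqrt s$. Replacing $\one_E$ by $a$ makes an error of order $\delta$. In the next proof, the dissipation of the heat equation absorbs this error up to a term of order $\delta^2$. This is why the square in Lemma~\ref{lem:set} matches the first power in Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:sharp}
Let $\eta:(0,\infty)\to(0,1)$ be nondecreasing, with $\eta(T)/\sqrt T$ nonincreasing, and assume~\eqref{eq:dini}. There are measurable sets $\omega\subset\Omega$ of arbitrarily small positive measure such that
\begin{equation}\label{eq:sharp}
\rho_\Omega(\Gamma,T)\le\rho_\omega(\Gamma,T)\le\rho_\Omega(\Gamma,T)+\eta(T)\qquad\text{for all }T>0,\ 0<\Gamma\le\Gamma_\Omega(T).
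\end{equation}
For these sets, \eqref{eq:P2} is solvable for all $T$ and $y_0$, and~\eqref{eq:AS1} converges for all $T>0$, $\nu>0$, $\gamma\in(0,\infty]$ and $0<\Gamma\le(1-\eta(T))\Gamma_\Omega(T)$.
\end{theorem}

\begin{proof}
\emph{Choice of the set.} We have $\eta(T)\ge\eta(1)\min(\sqrt T,1)$. Hence $\min(d_1T,1)\le C_2\eta(T)$ with $C_2:=\max(d_1,1)/\eta(1)$. Choose $c_2>0$ such that $4c_2+2\sqrt{c_2C_2}\le1/32$. The function $\delta:=\sqrt{c_2\eta}$ satisfies the assumptions of Lemma~\ref{lem:set}, and
\begin{equation}\label{eq:xi}
\xi(T):=4\delta(T)^2+2\delta(T)\sqrt{\min(d_1T,1)}\le\frac{\eta(T)}{32}.
\end{equation}
Let $E$ be given by that lemma and put $\omega:=\{x\in\Omega:x_1\in E\}$. Then $|\omega|>0$. If $\Omega\subset(-R,R)^n$ with $R$ an integer, then $|\omega|\le(2R)^nb$, which is as small as we wish.

\emph{A weight in time.} Fix $T$ and $0<\Gamma\le\Gamma_\Omega(T)$. From now on $\delta$ and $\xi$ stand for $\delta(T)$ and $\xi(T)$, and $\rho_0:=\rho_\Omega(\Gamma,T)\le1$. Define
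\[
s(t):=\begin{cases}\rho_0\,(e^{2d_1t}-1)/(2d_1),&0\le t\le\tau,\\[2pt](1-e^{-2d_1(T-t)})/(2d_1),&\tau\le t\le T,\end{cases}
\qquad
g(t):=\begin{cases}\rho_0,&t<\tau,\\-1,&t>\tau.\end{cases}
\]
By~\eqref{eq:full}, the two formulas for $s$ agree at $t=\tau$. The function $s$ vanishes at $0$ and $T$, and in between it satisfies
\[
0<s\le\min\Big(T,\frac1{2d_1}\Big),\qquad s'=g+2d_1s,\qquad|s'|\le2 .
\]

\emph{Weighted estimates.} Let $p\in L^2(\Omega)$ and $z(t):=S(t)p$. For $0<t<T$, we evaluate $a,X,Y$ at $(s(t),x_1)$. Since $s(t)\le T$, the bounds~\eqref{eq:aXY} hold for almost every $t$ with the constant $\delta$. The function $\zeta:=\sqrt a\,z$ belongs to $H_0^1(\Omega)$. Writing $\norm\cdot$ for the norm of $L^2(\Omega)$, we set
\[
M:=\norm\zeta^2,\qquad D:=\norm{\nabla\zeta}^2,\qquad J:=s\,(D-d_1M)\ge0 .
\]
By~\eqref{eq:aXY}, $\norm{z\nabla\sqrt a}^2\le\delta^2M/(4s)$. Therefore
\begin{equation}\label{eq:grad}
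\norm{\sqrt a\,\nabla z}\le\sqrt D+\frac{\delta\sqrt M}{2\sqrt s},\qquad
\int_\Omega\nabla z\cdot\nabla(az)\,dx=D-\norm{z\nabla\sqrt a}^2\ge D-\frac{\delta^2M}{4s}.
\end{equation}
Let $Z$ be $X$ or $Y$. We integrate by parts, which is allowed since $z\in H_0^1(\Omega)$, and use $sD=J+d_1sM$ and Young's inequality:
\begin{equation}\label{eq:Z}
\begin{aligned}
\Big|\int_\Omega z^2\,\partial_{x_1}Z\,dx\Big|&\le2\delta\sqrt{sM}\,\norm{\sqrt a\,\nabla z}\le2\delta\sqrt{sDM}+\delta^2M\\
&\le2\delta\sqrt{JM}+2\delta\sqrt{d_1s}\,M+\delta^2M\le\frac J3+\xi M .
\end{aligned}
\end{equation}
For $Z=X$, the integral equals $f_p-M$. As $\xi\le1/32$, we obtain
\begin{equation}\label{eq:fM}
|f_p-M|\le\frac J3+\xi M,\qquad M\le2f_p+\frac23J .
\end{equation}

\emph{The energy inequality.} The function $sM$ is locally Lipschitz on $(0,T)$, and almost everywhere
\[
(sM)'=s'M+s'\int_\Omega z^2\,\partial_{x_1}Y\,dx-2s\int_\Omega\nabla z\cdot\nabla(az)\,dx .
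\]
We insert $s'=g+2d_1s$ in the first term, and bound the others by~\eqref{eq:Z} and~\eqref{eq:grad}. Using then~\eqref{eq:fM}, $|g|\le1$ and $\delta^2/2\le\xi$, we get
\begin{align*}
(sM)'&\le gM-2J+2\Big(\frac J3+\xi M\Big)+\frac{\delta^2}2M\\
&\le gf_p-J+4\xi M\ \le\ (g+8\xi)f_p-\Big(1-\frac{8\xi}3\Big)J\ \le\ (g+8\xi)f_p .
\end{align*}
Since $M\le\norm p^2$, the product $sM$ tends to zero at both ends of $(0,T)$. Integration gives
\[
0\le\rho_0F_p(\tau)-\big(F_p(T)-F_p(\tau)\big)+8\xi F_p(T).
\]
By~\eqref{eq:rho} and~\eqref{eq:xi}, it follows that
\[
1+\rho_\omega(\Gamma,T)\le\frac{1+\rho_0}{1-8\xi}\le1+\rho_0+32\xi\le1+\rho_0+\eta(T).
\]
Together with~\eqref{eq:full}, this proves~\eqref{eq:sharp}.

\emph{Convergence.} Taking $\Gamma=T/2$ in~\eqref{eq:sharp} shows that statement (ii) of Theorem~\ref{thm:doubling} holds. Thus~\eqref{eq:obs} holds for all $\tau$, and~\eqref{eq:P2} is always solvable. By~\eqref{eq:full}, the function $\rho_\Omega(\cdot,T)$ is strictly convex, vanishes at $0$ and equals one at $\Gamma_\Omega(T)$. For $0<\Gamma\le(1-\eta(T))\Gamma_\Omega(T)$, we therefore have $\rho_\Omega<\Gamma/\Gamma_\Omega(T)\le1-\eta(T)$. Hence $\rho_\omega<1$, and Lemma~\ref{lem:factor} concludes the proof.
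\end{proof}

Because $\Gamma_\Omega(T)>T/2$, convergence for all finite $\gamma$ and all $\Gamma\le(1-\eta(T))\Gamma_\Omega(T)$ implies the hypothesis of Theorem~\ref{thm:lower}. Theorems~\ref{thm:lower} and~\ref{thm:sharp} therefore prove the equivalence with~\eqref{eq:dini} announced in Section~\ref{sec:1}.

\section{Examples}\label{sec:5}

Our results involve arbitrarily small scales and do not apply as they stand to a fixed mesh, so we illustrate them analytically.

Consider first the midpoint, where $\rho_\Omega(T/2,T)=e^{-d_1T}$. Theorem~\ref{thm:lower} with $\eta=0$ shows that removing any set of positive measure from $\Omega$ produces arbitrarily small horizons with $\rho_\omega(T/2,T)>1$. In contrast, Theorem~\ref{thm:sharp} with $\eta=0.02$ gives a region occupying less than one millionth of $\Omega$ for which $\Gamma=0.49\,T$ works for every $T$, $\nu$ and $\gamma$. The loss can even vanish with $T$. For $\eta_0\in(0,1)$ and $b\ge0$, let
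\[
\eta(T)=\eta_0\big(2+\max(0,\ln(1/T))\big)^{-b}.
\]
This loss is achieved by sets of arbitrarily small measure if $b\le1$, and by no set with $|\Omega\setminus\omega|>0$ if $b>1$.

Next, enlarging the control region can destroy uniform convergence. Let $\omega$ be given by Theorem~\ref{thm:sharp} with $|\omega|<|\Omega|$, and let $x^0\in\Omega$ be a Lebesgue density point of $\Omega\setminus\omega$. For a small $r_0>0$, put
\[
U:=\{x\in B(x^0,r_0):x_1>x_1^0\},\qquad\omega':=\omega\cup(\Omega\setminus U).
\]
Then $\omega'$ contains $\omega$, and its complement is as small as we wish. Let $x^r:=x^0+(r,0,\dots,0)$. For small $r$, the ball $B(x^r,r)$ lies in $U\cap B(x^0,2r)$, so it meets $\omega'$ in measure $o(r^n)$. The ball $B(x^r,2r)$ contains the half ball $B(x^0,r)\setminus U\subset\omega'$. Since $\phi$ is continuous and positive at $x^0$, the measure $\phi^2\one_{\omega'}\,dx$ is not doubling. By Theorem~\ref{thm:doubling}, $\sup_T\rho_{\omega'}(\theta T,T)=\infty$ for every $\theta\in(0,1)$, although null controls from $\omega'$ never cost more than those from $\omega$.

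Finally, the proofs of Lemma~\ref{lem:factor} and Theorem~\ref{thm:doubling} use only that $\one_\omega$ is bounded, nonnegative and not almost everywhere zero. They therefore cover a control acting on all of $\Omega$ with a variable cost $\frac12\int_Q\nu(x)u^2$, where $\nu$ is bounded below by a positive constant. The criterion is then that $\phi^2\nu^{-1}\,dx$ be doubling. On $\Omega=(-1,1)$, some fixed ratio $\Gamma/T$ works for all horizons when $\nu(x)=|x|^{-b}$ with $b\ge0$, and none does when $\nu(x)=e^{1/|x|}$.

\end{document}
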